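\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The redundancy of long exact repair codes with fixed server size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much redundancy an exact-repair regenerating code needs when each server stores $\alpha$ symbols, each helper sends $\beta$ symbols, $1 \leq \beta < \alpha$ are fixed, and the number $n$ of servers grows. For linear codes with $k=d=n-1$ this is Duursma's problem of minimizing the rank of a block matrix. Over a finite field of characteristic at least $\alpha$, and for all large $n$, we show that the minimum is the least $\rho$ with $\binom{\rho}{\beta+1} \geq n \binom{\alpha}{\beta+1}$. We determine exactly in which characteristics this formula holds for all large $n$. For $\alpha \geq \beta+2$ it fails infinitely often in some characteristic, and it fails infinitely often for layered codes. We also show that linear codes are far from optimal. For bounded $n-k$, nonlinear codes over the same alphabet and with the same $\alpha$ and $\beta$ have redundancy $n^{o(1)}$, whereas the best linear codes have redundancy of order $n^{1/(\beta+1)}$.
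\end{abstract}

\section*{Introduction}

An $(n,k,d)$ exact-repair regenerating code \cite{DGWWR10} spreads a file of $B$ symbols over $n$ servers that hold $\alpha$ symbols each. Any $k$ servers determine the file, and the contents of a server can be restored by downloading $\beta$ symbols from each of any $d$ others. We call $n\alpha-B$ the redundancy of the code. For a small example, let the six edges of the complete graph on four vertices be the servers. An edge keeps one bit at each of its two ends, and the three bits at a vertex are required to sum to zero. A lost edge is restored with one bit from each edge that meets it. This is a $(6,5,5)$ code with $(B,\alpha,\beta)=(8,2,1)$. With $\rho$ vertices the same recipe gives $n=\binom{\rho}{2}$ servers and redundancy $\rho$, or about $\sqrt{2n}$.

Work on outer bounds, starting with Tian \cite{T14}, Sasidharan, Senthoor and Kumar \cite{SSK13} and Duursma \cite{D14}, has aimed at the rate region, in which $(B,\alpha,\beta)$ may be scaled freely. For $k=d=n-1$ the bounds
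\begin{equation} \label{region}
\binom{v+1}{2}(n\alpha-B) ~\geq~ vn\alpha-\binom{n}{2}\beta, \qquad v \geq 1,
\end{equation}
were proved for linear codes in \cite{PK15}, \cite{EMT15}, \cite{D15}. They are met by the layered codes of \cite{TSAVK15}. Tian recently showed that nonlinear codes have the same rate region when $k=d$ \cite{T26a}, and that the cascade codes of \cite{EM19} give the linear rate region for all $(n,k,d)$ \cite{T26b}.

The rate region says little about long codes with small servers. The redundancy demanded by (\ref{region}) is never more than $2\alpha^2/\beta$, whatever the length. For $n=45$, $\alpha=2$, $\beta=1$ it allows $B=86$, and the code above has $B=80$. Duursma \cite[Section 2.1]{D14} gives a formulation that does not involve scaling. A linear code with $k=d=n-1$ corresponds to an $n \times n$ array of $\alpha \times \alpha$ blocks, invertible on the diagonal and of rank at most $\beta$ elsewhere, and the best code comes from the array of least rank. We take $\alpha$ and $\beta$ to be fixed integers and ask two questions. What is the least rank? And is anything lost by passing from codes to matrices?

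Our main result answers the first question (Theorem \ref{thm-main}).

\begin{quote}
\emph{Fix $1 \leq \beta < \alpha$ and a finite field of characteristic $p$. The largest file size of a linear $(n,n-1,n-1)$ code is}
\[
B ~=~ n\alpha - \min \left\{ \rho : \binom{\rho}{\beta+1} \geq n \binom{\alpha}{\beta+1} \right\}
\]
\emph{for all large $n$, if and only if $p$ divides none of $\binom{\alpha-1}{\beta}, \binom{\alpha-2}{\beta-1}, \ldots, \binom{\alpha-\beta}{1}$.}
\end{quote}

The condition holds whenever $p \geq \alpha$. In the excluded characteristics the formula is still correct up to an additive constant, but we do not find the exact value. We make no estimate of how large $n$ has to be.

The outer bound is the easy half. It is an application of the exterior algebra method of Lov\'asz \cite{L77}. Rawat, Tamo, Guruswami and Efremenko \cite{RTGE18} use a closely related argument to bound the length of linear $\epsilon$-MSR codes, and we claim no novelty for the order of growth that it gives. The work lies in attaining the bound for every large $n$. A layered code is a packing of sets, and for $\alpha \geq \beta+2$ the divisibility conditions of design theory keep packings short of the bound. We show that when sets are replaced with idempotent matrices, in a permitted characteristic, the only condition that survives is the total count. The mechanism is the one behind parity proofs of the Kochen--Specker theorem \cite{LBPC14}, which Cui, Man\v{c}inska, Nezhadi and Roberson \cite{CMNR25} used to find quantum perfect matchings in graphs of odd order. We use it to build one finite configuration, and we then tile with that configuration using a theorem of Glock, K\"uhn, Lo and Osthus \cite{GKLO23}.

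The answer to the second question is that much is lost (Theorem \ref{thm-nonlin}).

\begin{quote}
\emph{Fix an alphabet of size $Q \geq 2$, integers $1 \leq \beta < \alpha$ and a bound on $n-k$. Let $b=Q^\beta$. For large $n$ and all $k \leq d \leq n-1$ there is an $(n,k,d)$ code with}
\[
n\alpha-B ~\leq~ \exp \left( O \big( (\log n)^{1/b} (\log \log n)^{1-1/b} \big) \right).
\]
\end{quote}

For servers of two bits and messages of one bit, the optimal linear redundancy of about $\sqrt{2n}$ drops to $\exp(O(\sqrt{\log n \log\log n}))$. This happens at $k=d=n-1$, where nonlinear codes do not enlarge the rate region. Con and Tamo \cite{CT21} showed that nonlinear repair can outperform linear repair for a given Reed--Solomon code. Here the comparison is with all linear codes. Our construction adapts the use of several primes by Frankl and Wilson \cite{FW81} and Alon \cite{A98}, in the way that Lubetzky and Stav \cite{LS09} used it for index coding. For arbitrary codes we prove a lower bound of order $\log n$ on the redundancy, so their exact order of growth remains open.

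Section \ref{S:1} states the problem in terms of idempotents and recalls the result that we need from design theory. Section \ref{S:2} proves the outer bound and finds the obstruction in small characteristic. Section \ref{S:3} constructs optimal linear codes. Section \ref{S:4} deals with nonlinear codes, and Section \ref{S:5} compares the two classes for bounded $n-k$.

\section{An optimization problem on block matrices} \label{S:1}

Let $\Sigma$ be an alphabet of size $Q \geq 2$, and let $k \leq d \leq n-1$. An $(n,k,d)$ code is a set $C$ of $Q^B$ words $W=(W_1,\ldots,W_n)$, with $W_i \in \Sigma^\alpha$, that has two properties. A word of $C$ is determined by any $k$ of its entries. And for every $j$ and every set $I$ of $d$ other servers there are functions $S_i^j : \Sigma^\alpha \to \Sigma^\beta$, $i \in I$, such that on $C$ the values $S_i^j(W_i)$ determine $W_j$. In our outer bounds the functions may depend on $I$. In our constructions they do not. A code is linear if $\Sigma$ is a finite field $\F$, the set $C$ is a subspace and the $S_i^j$ are linear.

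Throughout, $1 \leq \beta < \alpha$ are fixed integers and
\[
t=\beta+1, \qquad \kappa=\binom{\alpha}{t}, \qquad \kappa_i=\binom{\alpha-i}{t-i} \quad (1 \leq i \leq \beta), \qquad N=\kappa_1 \kappa_2 \cdots \kappa_\beta.
\]
We write $\rho_\F(n)$ for the least redundancy of a linear $(n,n-1,n-1)$ code over $\F$, and
\[
\rho_0(n) ~=~ \min \left\{ \rho : \binom{\rho}{t} \geq n\kappa \right\} ~=~ (t!\,\kappa\, n)^{1/t}+O(1).
\]
The equivalence of (1) and (2) below is the observation in \cite[Section 2.1]{D14}, with $\beta$ read as an upper bound for the ranks.

\begin{proposition} \label{equiv}
The following are equivalent.
\begin{enumerate}
\item[(1)] $\rho_\F(n) \leq \rho$.
\item[(2)] There is a matrix $H=(H_{j,i})_{1 \leq j,i \leq n}$ over $\F$, of rank at most $\rho$, with $\alpha \times \alpha$ blocks that are invertible for $i=j$ and of rank at most $\beta$ for $i \neq j$.
\item[(3)] There are idempotents $P_1,\ldots,P_n$ on $\F^\rho$ with
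\begin{equation} \label{pack}
\rank P_i=\alpha, \qquad \rank P_jP_i \leq \beta \quad (i \neq j).
\end{equation}
\end{enumerate}
\begin{proof}
In a linear code, $W_j$ is determined by linear messages and is therefore a linear function of them. This gives relations $W_j+\sum_{i \neq j} H_{j,i}W_i=0$ with $\rank H_{j,i} \leq \beta$. Put $H_{j,j}=I$. Then $C \subseteq \ker H$ and $\rank H \leq n\alpha-B$. Conversely, for $H$ as in (2) the kernel is a code of redundancy $\rank H$, since $H_{j,i}W_i$ can be sent with $\beta$ symbols.

Given (2), multiply each block row by $H_{j,j}^{-1}$ and factor the result through $\F^\rho$. Then $H_{j,i}=U_jV_i$, with $U_j$ of size $\alpha \times \rho$, $V_i$ of size $\rho \times \alpha$, and $U_iV_i=I$. The matrix $P_i=V_iU_i$ is an idempotent of rank $\alpha$, and $P_jP_i=V_jH_{j,i}U_i$ has the same rank as $H_{j,i}$. Every idempotent of rank $\alpha$ has such a factorization, so the step can be reversed.
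\end{proof}
\end{proposition}

\subsection{Layered codes}

For a set $A$ of coordinates let $E_A$ be the diagonal idempotent with ones on $A$. The idempotents $E_{A_1},\ldots,E_{A_n}$ satisfy (\ref{pack}) precisely when the $A_i$ are $\alpha$-sets that pairwise share at most $\beta$ points. In the corresponding code, server $i$ has one symbol for each point of $A_i$, and the symbols at a point sum to zero. These are the layered codes of \cite{TSAVK15}, with one layer for each point and with no restriction on the sizes of the layers.

\begin{example} \label{E-easy}
For $\alpha=\beta+1$ we may take all $\alpha$-subsets of a $\rho$-set. Thus $\rho_\F(n) \leq \rho_0(n)$ for all $n$ and all $\F$. The choice $\alpha=2$ gives the code in the introduction. The choice $\alpha=d$, $\rho=d+1$ gives the parameters $(B,\alpha,\beta)=(d^2-1,d,d-1)$ of \cite[Section 2.1]{D14}.
\end{example}

\subsection{Relation to designs}

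A $u$-graph $G$ is a set of $u$-subsets, called edges, of a finite vertex set. The degree $\deg_G(S)$ of a set $S$ of vertices is the number of edges that contain $S$. The complete $u$-graph on $v$ vertices is denoted $K_v^u$. For a nonempty $u$-graph $\Phi$ and $0 \leq i < u$, let $\gamma_i(\Phi)$ be the greatest common divisor of the degrees of its $i$-sets. In particular $\gamma_0(\Phi)=|\Phi|$. A $u$-graph $G$ is $\Phi$-divisible if $\gamma_i(\Phi)$ divides the degree in $G$ of every $i$-set, for $0 \leq i < u$. A $\Phi$-decomposition of $G$ is a partition of its edges into copies of $\Phi$.

\begin{theorem}[Glock, K\"uhn, Lo and Osthus \cite{GKLO23}] \label{gklo}
For every nonempty $u$-graph $\Phi$ there are $\varepsilon>0$ and $v_0$ with the following property. If $G$ is a $\Phi$-divisible $u$-graph on $v \geq v_0$ vertices in which every $(u-1)$-set has degree at least $(1-\varepsilon)v$, then $G$ has a $\Phi$-decomposition.
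\end{theorem}

This is the case of density one and multiplicity one of their theorem on typical hypergraphs \cite[Theorem 1.1]{GKLO23}. For complete $\Phi$ it is due to Keevash \cite{K14}, and for $u=1$ it is trivial. To verify divisibility we use that, for $v \geq u$,
\begin{equation} \label{div}
v \equiv u-1 \pmod{u!\,c} \quad \Longrightarrow \quad c ~\Big|~ \binom{v-i}{u-i} \qquad (0 \leq i < u).
\end{equation}
Indeed, the numerator of the binomial coefficient has the factor $v-u+1$ and the denominator divides $u!$.

\begin{proposition} \label{steiner}
For large $n$ there is a layered code of length $n$ on fewer than $\rho_0(n)+t!\,\kappa N$ points.
\begin{proof}
Take the least $v \geq \rho_0(n)$ with $v \equiv t-1 \pmod{t!\,\kappa N}$. By (\ref{div}) and Theorem \ref{gklo}, $K_v^t$ has a $K_\alpha^t$-decomposition. This gives $\binom{v}{t}/\kappa \geq n$ sets of size $\alpha$, no two of which share $t$ points.
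\end{proof}
\end{proposition}

\section{Outer bound for linear codes} \label{S:2}

A linear map $P$ on $\F^\rho$ induces a map $\wedge^t P$ on the exterior power $\wedge^t \F^\rho$, which has a standard basis indexed by the $t$-sets of coordinates. We have $\wedge^t(PP')=(\wedge^tP)(\wedge^tP')$ and $\rank \wedge^t P=\binom{\rank P}{t}$. The diagonal entry of $\wedge^t P$ at $T$ is the principal minor $\det P[T]$.

\begin{theorem} \label{thm-outer}
For every $\F$ and $n \geq 2$, $\rho_\F(n) \geq \rho_0(n)$. Every linear $(n,k,d)$ code satisfies
\[
B ~\leq~ (d+1)\alpha-\rho_0(d+1).
\]
\begin{proof}
For $P_1,\ldots,P_n$ as in (\ref{pack}), the maps $\wedge^tP_i$ are idempotents of rank $\kappa$, and the product of any two of them is zero. The sum of their images is therefore direct, and $n\kappa \leq \binom{\rho}{t}$. For the second claim, restrict the code to $d+1$ servers. Since $k \leq d$, this gives a $(d+1,d,d)$ code with the same $B$.
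\end{proof}
\end{theorem}

A layered code with $n\kappa=\binom{\rho}{t}$ is a Steiner system, and then $\kappa_i$ divides $\binom{\rho-i}{t-i}$. For a general linear code the same divisibility holds, but only in the field.

\begin{proposition} \label{trace}
Let $P_1,\ldots,P_n$ be idempotents on $\F^\rho$ that satisfy (\ref{pack}), with $n\kappa=\binom{\rho}{t}$. For every set $S$ of $i$ coordinates, $1 \leq i \leq \beta$,
\[
\binom{\rho-i}{t-i} ~=~ \kappa_i \sum_{j=1}^n \det P_j[S] \qquad \text{in $\F$.}
\]
\begin{proof}
Let $P$ be an idempotent of rank $\alpha$. Let $y$ be a variable, and let $Z$ be the diagonal matrix with a variable $z_a$ in position $a \in S$ and zeros elsewhere. From $(I+yP)P=(1+y)P$ we get
\[
\det \big( I+P(yI+Z) \big) ~=~ (1+y)^\alpha \det \big( I+(1+y)^{-1}PZ \big).
\]
Expand both sides in principal minors and compare the coefficients of $\prod_{a \in S} z_a$. This gives
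\[
\sum_{T \supseteq S} y^{|T|-i} \det P[T] ~=~ (1+y)^{\alpha-i} \det P[S].
\]
Thus the sum of $\det P[T]$ over the $t$-sets $T \supseteq S$ is $\kappa_i \det P[S]$. If $n\kappa=\binom{\rho}{t}$ then $\sum_j \wedge^tP_j$ is an idempotent of full rank, hence the identity. So $\sum_j \det P_j[T]=1$ for every $t$-set $T$. Now sum over $T \supseteq S$.
\end{proof}
\end{proposition}

\begin{corollary} \label{bad}
If the characteristic $p$ of $\F$ divides $N$, then $\rho_\F(n)>\rho_0(n)$ for infinitely many $n$.
\begin{proof}
Let $p \mid \kappa_i$, and take any $\rho>\alpha$ with $\rho \equiv i-1 \pmod{p\,t!\,\kappa}$. The numerator of $\binom{\rho}{t}$ has the factor $\rho-i+1$, so $n=\binom{\rho}{t}/\kappa$ is an integer, and $\rho_0(n)=\rho$. Since $\rho-i \equiv -1 \pmod{p\,(t-i)!}$,
\[
\binom{\rho-i}{t-i} \equiv \binom{-1}{t-i} = \pm 1 \pmod p.
\]
But $\kappa_i=0$ in $\F$. By Propositions \ref{trace} and \ref{equiv}, $\rho_\F(n)>\rho$.
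\end{proof}
\end{corollary}

\section{Configurations of idempotents} \label{S:3}

Let $\Gamma$ be a $t$-graph with vertex set $\Omega$. Its edges index a set of coordinates of $\wedge^t\F^\Omega$, and we write $E_\Gamma$ for the corresponding diagonal idempotent. We say that $\Gamma$ \emph{splits} if there are idempotents $P_1,\ldots,P_m$ on $\F^\Omega$ that satisfy (\ref{pack}) and
\[
\wedge^tP_1+\cdots+\wedge^tP_m ~=~ E_\Gamma.
\]
Comparing ranks shows that $m=|\Gamma|/\kappa$. The property is preserved when vertices are renamed or isolated vertices are added, and $K_\alpha^t$ splits with $m=1$.

An edge-disjoint union of split $t$-graphs splits. For if $P$ is used for $\Gamma$ and $P'$ for $\Gamma'$, then
\[
\wedge^t(PP') ~=~ (\wedge^tP)\,E_\Gamma E_{\Gamma'}\,(\wedge^tP') ~=~ 0,
\]
and $\rank PP' \leq \beta$. In particular every $t$-graph with a $K_\alpha^t$-decomposition splits. The converse is false.

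\begin{example} \label{E-KS}
This example is over the complex numbers and serves only as a guide. Let $\alpha=3$, $\beta=1$. The Kochen--Specker set of \cite{LBPC14}, read as in \cite{CMNR25}, assigns rank one projections $\pi_{ab}$ on $\mathbb{C}^6$ to the edges of $K_7$. At each vertex the six projections are orthogonal and sum to the identity. The $21$ idempotents $\pi_{ab} \oplus E_{\{a,b\}}$ on $\mathbb{C}^6 \oplus \mathbb{C}^7$ satisfy (\ref{pack}). They split the graph that is obtained by joining six new vertices to all vertices of $K_7$. The new vertices have odd degree, so this graph has no decomposition into triangles.
\end{example}

We will construct a split $t$-graph $\Phi$ with $\gamma_1(\Phi)=\cdots=\gamma_\beta(\Phi)=1$. In the next three propositions, $\alpha \geq \beta+2$ and $\F$ is a finite field whose characteristic $p$ does not divide $N$. Note that $N \geq \kappa_\beta=\alpha-\beta \geq 2$.

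\subsection{Frames}

Let $D=2N$ and $X=\F^D$. Let $\cP$ be the finite set of rank one idempotents on $X$. Its elements are the maps $e \otimes \xi : x \mapsto \xi(x)e$, for a vector $e$ and a linear form $\xi$ with $\xi(e)=1$. A \emph{frame} is a set $\{ e_1 \otimes \xi_1,\ldots,e_D \otimes \xi_D \}$, where the $e_a$ are a basis and the $\xi_a$ are the dual basis. The members of a frame sum to the identity, and distinct members have product zero. Every $\pi \in \cP$ belongs to a frame.

The following is a Kochen--Specker parity argument with an arbitrary modulus. For related results see \cite{HJS05} on group-valued measures on Hilbert space and \cite{BMR15} on idempotent matrices over other rings.

\begin{proposition} \label{frames}
There is a list of frames $R_1,\ldots,R_m$, with repetitions allowed, such that $m \equiv 1 \pmod N$ and, for every $\pi \in \cP$, the number of $l$ with $\pi \in R_l$ is divisible by $N$.
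\begin{proof}
Write $1_R$ for the indicator vector of a frame $R$. The claim is that in $(\Z/N)^{\cP} \oplus \Z/N$ the element $(0,1)$ lies in the subgroup generated by the elements $(1_R,1)$. If it does not, some homomorphism to $\Z/N$ vanishes on the subgroup and not on $(0,1)$. That is, there are a function $f:\cP \to \Z/N$ and a constant $c \neq 0$ with
\begin{equation} \label{gleason}
\sum_{\pi \in R} f(\pi)=c \qquad \text{for every frame $R$.}
\end{equation}
We show that $f$ is constant. Since $N \mid D$, this gives the contradiction $c=0$.

Fix $e_1 \otimes \xi_1 \in \cP$. For $w \in \ker \xi_1$ let
\[
g(w)=f((e_1+w) \otimes \xi_1)-f(e_1 \otimes \xi_1).
\]
Let $e_2,e_3 \in \ker \xi_1$ be independent. Extend them to a basis $e_2,\ldots,e_D$ of $\ker \xi_1$, and let $\xi_1,\ldots,\xi_D$ be dual to $e_1,\ldots,e_D$. For $\lambda,\mu \in \{0,1\}$ the idempotents
\[
(e_1+\lambda e_2+\mu e_3) \otimes \xi_1, \quad e_2 \otimes (\xi_2-\lambda\xi_1), \quad e_3 \otimes (\xi_3-\mu\xi_1), \quad e_a \otimes \xi_a ~~(a \geq 4)
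\]
form a frame. Add the four equations (\ref{gleason}) with signs $(-1)^{\lambda+\mu}$. Only the first idempotent depends on both $\lambda$ and $\mu$, and what remains is
\[
g(e_2+e_3)=g(e_2)+g(e_3).
\]
So $g$ is additive on independent pairs, and $g(0)=0$. If $w,w'$ lie on one line through the origin, choose $z \in \ker \xi_1$ outside that line. Then
\[
g(w+w')+g(z) ~=~ g(w+w'+z) ~=~ g(w)+g(w'+z) ~=~ g(w)+g(w')+g(z).
\]
Thus $g$ is additive. It follows that $p\,g(w)=g(pw)=0$, and $g=0$ because $p$ is invertible modulo $N$.

We have shown that $f$ takes the same value on idempotents with the same kernel. Transposition preserves frames, so $f$ also takes the same value on idempotents with the same image. Two hyperplanes never cover $X$, and so they have a common complement. Hence $f$ is constant.
\end{proof}
\end{proposition}

\subsection{A configuration without divisibility conditions}

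The next proposition supplies the object that takes the place of the seven vertices in Example \ref{E-KS}. In $K_{\alpha-1}^\beta$, a set of $j<\beta$ vertices has degree $\binom{\alpha-1-j}{\beta-j}=\kappa_{j+1}$.

\begin{proposition} \label{link}
There are a $\beta$-graph $L$, a set $T$ of $\beta$ of its vertices, and a frame $R(e)$ for each edge $e \in L$, such that
\begin{enumerate}
\item[(1)] for every $\pi \in \cP$, the $\beta$-graph $L_\pi=\{ e \in L : \pi \in R(e) \}$ has a $K_{\alpha-1}^\beta$-decomposition, and
\item[(2)] for every proper subset $S$ of $T$, $\deg_L(S) \equiv -1 \pmod{\kappa_{|S|+1}}$.
\end{enumerate}
\begin{proof}
Let $R_1,\ldots,R_m$ be as in Proposition \ref{frames}. Take sets $T_1,\ldots,T_m$ of size $\alpha-1$ that contain a $\beta$-set $T$ and are otherwise disjoint. Let $G_l$ consist of the $\beta$-subsets of $T_l$ other than $T$. The $G_l$ are edge-disjoint. For $|S|<\beta$ we have, modulo $\kappa_{|S|+1}$,
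\begin{equation} \label{degG}
\deg_{G_l}(S) \equiv \begin{cases} -1, & \text{if $S \subset T$,} \\ \phantom{-}0, & \text{otherwise.} \end{cases}
\end{equation}
Let $G_\pi$ be the union of the $G_l$ with $\pi \in R_l$. The number of such $l$ is a multiple of $N$, so $G_\pi$ is $K_{\alpha-1}^\beta$-divisible.

Choose a set $Y_0$ that contains all $T_l$. Choose sets $Y_\pi$, $\pi \in \cP$, that contain $Y_0$ and are otherwise disjoint. We take the sizes of $Y_0$ and of the $Y_\pi$ congruent to $\beta-1$ modulo $\beta!\,N$. Let $A_\pi$ consist of the $\beta$-subsets of $Y_\pi$ that are not contained in $Y_0$. By (\ref{div}), every set of fewer than $\beta$ vertices has degree divisible by $N$ in $A_\pi$. Every $(\beta-1)$-subset of $Y_\pi$ has degree at least $|Y_\pi|-|Y_0|$. For large enough $Y_\pi$, Theorem \ref{gklo} shows that both $A_\pi$ and $A_\pi \cup G_\pi$ have a $K_{\alpha-1}^\beta$-decomposition.

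Let $L$ be the union of all $G_l$ and all $A_\pi$. This union is edge-disjoint. Give the edges of $G_l$ the frame $R_l$. For each $\pi$ choose one frame that contains $\pi$ and give it to all edges of $A_\pi$. Then $L_\pi$ is the edge-disjoint union of $A_\pi \cup G_\pi$ and some of the $A_{\pi'}$ with $\pi' \neq \pi$. This proves (1). Claim (2) follows from (\ref{degG}), the degrees of the $A_\pi$, and $m \equiv 1 \pmod N$.
\end{proof}
\end{proposition}

Cliques from the decompositions for different $\pi$ may share more than $\beta$ vertices. We separate them by lifting each decomposition to its own coset of a Reed--Solomon code.

\begin{proposition} \label{gadget}
There is a split $t$-graph $\Phi$ with $\gamma_i(\Phi)=1$ for $1 \leq i \leq \beta$.
\begin{proof}
Let $L$ be as in Proposition \ref{link}, with vertex set $Y$, and fix a decomposition of each $L_\pi$. Choose a prime $q$ larger than $|Y|$, $|\cP|$ and $N$. Identify $Y$ with a subset of $\F_q$ and choose distinct elements $c_\pi \in \F_q$, $\pi \in \cP$. The field $\F_q$ is only used to label coordinates. Let $\tilde Y=Y \times \F_q$. A \emph{lift} of an edge $e \in L$ is a $\beta$-subset of $\tilde Y$ that projects onto $e$.

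Consider all triples $(\pi,K,g)$, where $\pi \in \cP$, $K$ is the vertex set of a clique in the decomposition of $L_\pi$, and $g \in \F_q[z]$ is equal to $c_\pi z^\beta$ plus terms of lower degree. To such a triple we attach a \emph{block} of \emph{colour} $\pi$, namely the $(\alpha-1)$-set
\[
K_g=\{ (y,g(y)) : y \in K \} \subset \tilde Y.
\]
The blocks, counted by their triples, have two properties.
\begin{enumerate}
\item[(a)] A lift of $e \in L$ lies in exactly one block of colour $\pi$ if $\pi \in R(e)$, and in none otherwise. A $\beta$-set that is not a lift lies in no block.
\item[(b)] A $t$-subset of $\tilde Y$ lies in at most one block.
\end{enumerate}
For (a), an edge of $L_\pi$ lies in exactly one clique $K$, and $g$ is determined by $c_\pi$ and its values at $\beta$ points. For (b), $t$ points of a block determine $g$, hence $c_\pi$ and $\pi$, and then (a) applies.

For each block define, on $X \oplus \F^{\tilde Y}$, the idempotent of rank $\alpha$
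\[
P=\pi \oplus E_{K_g}.
\]
For two different blocks,
\[
\rank PP'=\rank \pi\pi'+|K_g \cap K'_{g'}|.
\]
The first term is at most one, and by (b) the second is at most $\beta$. If the second term equals $\beta$, then by (a) the colours $\pi$ and $\pi'$ are distinct members of one frame, and $\pi\pi'=0$. Thus (\ref{pack}) holds.

The space $\wedge^t(X \oplus \F^{\tilde Y})$ is the direct sum of the spaces $\wedge^jX \otimes \wedge^{t-j}\F^{\tilde Y}$, and $\wedge^tP$ acts on these as $\wedge^j\pi \otimes \wedge^{t-j}E_{K_g}$. We sum over all blocks. For $j \geq 2$ each term is zero. For $j=0$ the sum is, by (b), the diagonal idempotent on the $t$-subsets of blocks. For $j=1$, let $\tilde e$ denote the basis vector of $\wedge^\beta\F^{\tilde Y}$ that belongs to a lift of $e$. By (a), the sum sends $x \otimes \tilde e$ to
\[
\sum_{\pi \in R(e)} \pi x \otimes \tilde e ~=~ x \otimes \tilde e,
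\]
and it vanishes on the $\beta$-sets that are not lifts. Therefore the idempotents split the $t$-graph $\Gamma$ on $\{1,\ldots,D\} \sqcup \tilde Y$ whose edges are the $t$-subsets of blocks and the sets $\{a\} \cup \tilde e$, for $1 \leq a \leq D$ and all lifts $\tilde e$.

Let $1 \leq i \leq \beta$ and let $S \subset T$ have size $i-1$. The $i$-set $\{1\} \cup (S \times \{0\})$ has degree $q^{\beta-i+1}\deg_L(S)$ in $\Gamma$, which is coprime to $\kappa_i$. An $i$-set in $K_\alpha^t$ has degree $\kappa_i$. So we can take for $\Phi$ the vertex-disjoint union of $\Gamma$ and $K_\alpha^t$.
\end{proof}
\end{proposition}

\subsection{The least rank}

\begin{theorem} \label{thm-main}
Let $1 \leq \beta < \alpha$, and let $\F$ be a finite field of characteristic $p$.
\begin{enumerate}
\item[(1)] If $p \nmid N$, then $\rho_\F(n)=\rho_0(n)$ for all large $n$.
\item[(2)] If $p \mid N$, then $0 \leq \rho_\F(n)-\rho_0(n) < t!\,\kappa N$ for all large $n$, and the difference is positive for infinitely many $n$.
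\end{enumerate}
\begin{proof}
Part (2) combines Theorem \ref{thm-outer}, Proposition \ref{steiner} and Corollary \ref{bad}. In part (1) only the upper bound remains, and by Example \ref{E-easy} we may assume $\alpha \geq \beta+2$.

Let $\Phi$ be as in Proposition \ref{gadget}. Since it splits, $|\Phi|=\kappa m$ for an integer $m$. Let $n$ be large, put $\rho=\rho_0(n)$, and write
\[
\binom{\rho}{t}=\kappa n'+a \quad (0 \leq a<\kappa), \qquad n' \equiv c \pmod m \quad (0 \leq c<m).
\]
Then $n' \geq n$. In $K_\rho^t$ choose $a$ single edges and $c$ copies of $K_\alpha^t$, all on disjoint vertex sets. Let $G$ consist of the remaining edges. It has $\kappa(n'-c)$ edges, a multiple of $|\Phi|$. As $\gamma_i(\Phi)=1$ for $i \geq 1$, $G$ is $\Phi$-divisible. Every $\beta$-set has degree at least $\rho-\alpha$ in $G$. By Theorem \ref{gklo}, $G$ has a $\Phi$-decomposition.

The union of $G$ and the $c$ cliques is now an edge-disjoint union of split $t$-graphs, and it has $\kappa n'$ edges. This gives $n'$ idempotents on $\F^\rho$ that satisfy (\ref{pack}). Keep $n$ of them and apply Proposition \ref{equiv}.
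\end{proof}
\end{theorem}

Every prime factor of $N$ is less than $\alpha$, so part (1) covers all $p \geq \alpha$.

\begin{corollary} \label{notlayered}
Let $\alpha \geq \beta+2$ and $p \nmid N$. For infinitely many $n$, the best linear $(n,n-1,n-1)$ code over $\F$ stores more than every layered code.
\begin{proof}
A layered code exists with the same parameters over every field. Since $N \geq 2$, we can choose a field to which part (2) applies.
\end{proof}
\end{corollary}

\begin{example}
For $\alpha=3$, $\beta=1$ we have $N=2$. In odd characteristic and for large $\rho$, redundancy $\rho$ is enough for $\lfloor \rho(\rho-1)/6 \rfloor$ servers. In a layered code with $\rho$ even, a point lies in at most $(\rho-2)/2$ triples, and so $n \leq \rho(\rho-2)/6$. The lengths between the two bounds have density $1/4$ among the integers, and at all large ones layered codes are not optimal. For large $\rho \equiv 0,4 \pmod 6$ and $n=\rho(\rho-1)/6$, the file size $B=3n-\rho$ is attained by a linear code over $\F_3$. By Proposition \ref{trace} it is not attained by a linear code over any field of characteristic two, however large.
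\end{example}

\section{Nonlinear codes} \label{S:4}

The proof of Theorem \ref{thm-outer} needs all parity checks to be over one field. We now use checks modulo several primes. Each prime is responsible for one possible value of a server, and a helper has to report only on the few primes for which it interferes with the lost server. The interference pattern comes from the polynomials of \cite{FW81}, \cite{A98}, as it does in \cite{LS09}.

\begin{theorem} \label{thm-nonlin}
Fix $Q \geq 2$, $1 \leq \beta<\alpha$ and $r \geq 1$, and let $b=Q^\beta$. For large $n$ and all $n-r \leq k \leq d \leq n-1$, there is an $(n,k,d)$ code over an alphabet of size $Q$ with
\[
n\alpha-B ~\leq~ \exp \left( O \big( (\log n)^{1/b}(\log\log n)^{1-1/b} \big) \right).
\]
\begin{proof}
Let $\cA=\Sigma^\alpha$ and $s=(r-1)(b-1)+1$. Let $h$ be the least integer such that $w=h^b-1$ satisfies $w^w \geq n$. Then $h$ has order $(\log n/\log\log n)^{1/b}$. For large $n$ we can choose $s|\cA|$ distinct primes $\ell$ between $h$ and $2h$. Assign to each chosen prime a value $a(\ell) \in \cA$, using every value $s$ times.

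Label the servers with distinct strings $u_i \in \{1,\ldots,w\}^w$, and let $\delta_{ij}$ be the Hamming distance between $u_i$ and $u_j$. For $i \neq j$ we have $0<\delta_{ij}<h^b$. Hence
\begin{equation} \label{few}
\text{at most $b-1$ of the chosen primes divide $\delta_{ij}$.}
\end{equation}

\emph{The code.} A pattern $\tau$ prescribes the letters of a string in some set of $|\tau|$ positions. For a word $W \in \cA^n$, a chosen prime $\ell$, and a pattern with $|\tau|<\ell$, define the check
\[
\sigma_{\ell,\tau}(W) ~=~ \#\{ i : u_i \text{ matches } \tau,~W_i=a(\ell) \} \bmod \ell.
\]
There are at most $s|\cA|(w^2+1)^{2h}$ checks, and each takes at most $2h$ values. Next, a Hamming ball of radius $r$ in $\cA^n$ has at most $(n|\cA|)^r$ elements. So there is a greedy colouring $\chi$ of $\cA^n$ with at most that many colours in which distinct words at distance at most $r$ get different colours. Let $C$ be a largest set on which $\chi$ and all checks are constant. Then
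\[
n\alpha-\log_Q|C| ~\leq~ s|\cA|(w^2+1)^{2h}\log_Q(2h)+r\log_Q(n|\cA|) ~=~ \exp(O(h\log w)),
\]
which is the stated bound. Discarding words to make $B$ an integer costs less than one symbol. Because $\chi$ is constant on $C$, any $n-r$ servers determine the word.

\emph{The messages.} By (\ref{few}), the set $\cA_{ij}=\{ a(\ell) : \ell \mid \delta_{ij} \}$ has at most $b-1$ elements. Server $i$ tells server $j$ which element of $\cA_{ij}$ is equal to $W_i$, or that there is none. The message has at most $b$ values and fits in $\beta$ symbols.

\emph{The repair.} The polynomials $\binom{z}{m}$, $0 \leq m<\ell$, form a basis for the functions on $\F_\ell$. So there are $c_m \in \F_\ell$ such that, for all integers $0 \leq \delta \leq w$,
\[
\sum_{m<\ell} c_m\binom{w-\delta}{m} \equiv \begin{cases} 1, & \text{if $\ell \mid \delta$,} \\ 0, & \text{otherwise} \end{cases} \pmod \ell.
\]
The number of patterns of size $m$ that are matched by both $u_i$ and $u_j$ is $\binom{w-\delta_{ij}}{m}$. Summing over the patterns with $|\tau|<\ell$ that are matched by $u_j$, we find
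\begin{equation} \label{local}
\sum_\tau c_{|\tau|}\,\sigma_{\ell,\tau}(W) ~\equiv~ \#\{ i : \ell \mid \delta_{ij},~W_i=a(\ell) \} \pmod \ell.
\end{equation}
The left side is a constant of the code. On the right, $i=j$ is counted if and only if $W_j=a(\ell)$.

Suppose that server $j$ hears from $d$ helpers. At most $r-1$ of the other servers are absent. By (\ref{few}), fewer than $s$ of the primes divide $\delta_{ij}$ for an absent $i$. So for every $a \in \cA$ there is a prime $\ell$ with $a(\ell)=a$ for which all $i \neq j$ with $\ell \mid \delta_{ij}$ are helpers. The message of such a helper says whether $W_i=a$. Equation (\ref{local}) then says whether $W_j=a$. This determines $W_j$.
\end{proof}
\end{theorem}

The redundancy of a nonlinear code is still unbounded, in contrast with (\ref{region}).

\begin{proposition} \label{log}
Let $J$ be the number of functions $\Sigma^\alpha \to \Sigma^\beta$. Every $(n,k,d)$ code satisfies
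\[
B ~\leq~ d\alpha-(\alpha-\beta)\lfloor \log_J(d+1) \rfloor.
\]
\begin{proof}
Let $\cA=\Sigma^\alpha$. Call a set $C \subseteq \cA^m$ repairable if each entry is determined by messages of $\beta$ symbols from the other entries. Let $\mu(m)$ be the largest density $|C|/|\cA|^m$ of such a set. Then $\mu(1)=Q^{-\alpha}$. Fixing one entry leaves a repairable set, so $\mu$ is nonincreasing.

Let $m=J^h$ with $h \geq 1$, and let $C$ be repairable. Server $m$ uses the same function $f$ for all servers in some set $I$ of size $J^{h-1}$. Divide $C$ into classes according to $f(W_m)$ and the entries outside $I \cup \{m\}$. On a class the projection to $I$ is injective, because $W_m$ is determined by the other entries. The image is repairable, because all messages sent to $I$ from outside are constant. Thus
\[
|C| ~\leq~ Q^\beta\,|\cA|^{m-1-|I|} \cdot \mu(|I|)\,|\cA|^{|I|},
\]
and $\mu(J^h) \leq Q^{\beta-\alpha}\mu(J^{h-1})$. By induction $\mu(J^h) \leq Q^{-\alpha-(\alpha-\beta)h}$. Finally, restricting a code to $d+1$ servers shows that $Q^B \leq Q^{(d+1)\alpha}\mu(d+1)$.
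\end{proof}
\end{proposition}

\section{Comparing linear and nonlinear codes} \label{S:5}

Theorem \ref{thm-main} concerns $k=d=n-1$, and Theorem \ref{thm-nonlin} allows any bounded $n-k$. In that wider range the linear outer bound still has the right order.

\begin{proposition} \label{order}
Fix $\F$, $1 \leq \beta<\alpha$ and $r \geq 1$. For $n-r \leq k \leq d \leq n-1$, the least redundancy of a linear $(n,k,d)$ code is $\Theta(n^{1/(\beta+1)})$. For $d=n-1$ it is $\rho_0(n)+O(\log n)$.
\begin{proof}
By Theorem \ref{thm-outer} the redundancy is at least $\rho_0(d+1)$. Let $s=(n-1-d)\beta+1$. Proposition \ref{steiner}, with $s\alpha$ in place of $\alpha$, gives sets $A_1,\ldots,A_n$ of size $s\alpha$ on $O(n^{1/t})$ points that pairwise share at most $\beta$ points. For $s=1$ it uses $\rho_0(n)+O(1)$ points.

Divide $A_i$ into $\alpha$ groups of $s$ points, and attach each symbol of server $i$ to the points of one group. Require that the symbols attached to a point sum to zero. Server $i$ sends to server $j$ its symbols at the points of $A_i \cap A_j$. The absent servers meet $A_j$ in fewer than $s$ points in total, so every symbol of server $j$ has a check from which it can be restored. By the Varshamov bound, $O(\log n)$ further linear checks make the minimum distance, counted in symbols, larger than $r\alpha$. Then any $k$ servers determine the word.
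\end{proof}
\end{proposition}

\begin{corollary}
Fix $\F$, $1 \leq \beta<\alpha$ and a bound on $n-k$. The least redundancy of a linear $(n,k,d)$ code over $\F$ exceeds the least redundancy of an arbitrary $(n,k,d)$ code over the alphabet $\F$ by a factor $n^{1/(\beta+1)-o(1)}$.
\end{corollary}

Linearity over a subfield does not close the gap. If $\F$ has degree $m$ over the subfield, Theorem \ref{thm-outer} applies with $(m\alpha,m\beta)$ in place of $(\alpha,\beta)$, and the redundancy is still at least a fixed power of $n$.

\begin{example}
We return to servers of two bits and messages of one bit, with $k=d=n-1$. The lower bound for $2n-B$ given by the rate region tends to $4$. The best linear code has
\[
2n-B ~=~ \left\lceil \frac{1+\sqrt{8n+1}}{2} \right\rceil
\]
for every $n \geq 2$, by Example \ref{E-easy} and Theorem \ref{thm-outer}. In particular $B=80$ is the linear optimum at $n=45$. For the best code of any kind, Proposition \ref{log} and Theorem \ref{thm-nonlin} give
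\[
2+\lfloor \log_{16} n \rfloor ~\leq~ 2n-B ~\leq~ \exp\big( O(\sqrt{\log n \log\log n}) \big).
\]
\end{example}

\end{document}
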